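# A second-moment proof of the limit theorems for pseudo-maximum likelihood estimation in LARCH processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beran and Schützner [*Bernoulli* **15** (2009) 1057–1081] proved consistency and asymptotic normality of a modified pseudo-maximum likelihood estimator for long-memory LARCH processes. We give a short proof that treats the exact and the computable estimator together. The volatility is written as a linear function of one square-integrable regressor, and the criterion as a quadratic expression with convergent coefficients. No moment of the process beyond the second is used. Consistency holds without further assumptions, and asymptotic normality holds whenever the innovations have a fourth moment. A supplementary claim of that paper, on the mean error in a border case, is shown to be false as stated and is replaced by a limit law.

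## 1. Introduction

Squared financial returns often remain correlated over long lags. The linear ARCH (LARCH) model of Robinson (1991) reproduces this behavior through the equations

$$X_t=\varepsilon_t\sigma_t,\qquad \sigma_t=a+\sum_{j=1}^\infty b_jX_{t-j},\tag{1}$$

under the following assumptions:

(A1) the $\varepsilon_t$ are i.i.d. with a continuous distribution, mean zero and variance one;

(A2) $a\neq0$ and $\sum_jb_j^2<1$.

The LARCH process is the stationary solution given by the orthogonal series

$$\sigma_t=a+a\sum_{k\ge1}\sum_{j_1,\dots,j_k\ge1}b_{j_1}\cdots b_{j_k}\varepsilon_{t-j_1}\cdots\varepsilon_{t-j_1-\cdots-j_k}\tag{2}$$

(Giraitis *et al.* (2000)). Long memory corresponds to $b_j=cj^{d-1}$ with $0<d<\frac12$.

Since $\sigma_t$ can approach zero, the Gaussian pseudo-likelihood estimator is in general inconsistent (Francq and Zakoïan (2010)). Beran and Schützner (2009), cited below as BS, regularize the criterion. They obtain a central limit theorem with rate $\sqrt n$ when the infinite past is known, and one with a slower rate for a computable version. Their proof uses a Sobolev-type theory of sample path differentiability and combinatorial bounds for higher moments of (2) (Giraitis *et al.* (2000, 2004)). It also needs a uniform law and a truncation estimate for each of the criterion, its gradient and its Hessian.

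Grublytė *et al.* (2017) study a related model whose volatility is bounded away from zero. They replace the combinatorics by the Burkholder–Rosenthal inequality, but retain the other steps and the third and fifth moments of $X_t$. Truquet (2014) treats the regularized criterion for models of finite order. Bardet (2024) considers a different estimator and relies on the differentiability result of BS.

Our proof rests on two observations. First, expanding $j^d$ in powers of $d$ moves all dependence on the parameter into a deterministic vector, which settles differentiability and uniform truncation at once. Second, if the volatility is misspecified by $u$, the loss differs from its tangent by at most a constant times $(1+\varepsilon_t^2)u^2$, however large $\sigma_t$ is. The factor $1+\varepsilon_t^2$ is independent of the past, so higher moments of the process never arise. A single expansion, valid on the whole parameter space, then gives consistency, the rate and the limit law.

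Section 2 contains the first observation. In Section 3 we prove Theorems 1, 2, 3, 4(a) and 4(b) of BS under weaker assumptions. Section 4, which is not needed for these results, disproves and corrects their Theorem 4(c). Section 5 has some closing comments. The lemmas, starting with the second observation, are proved in the Appendix.

## 2. Ergodicity and linearization

### 2.1. Ergodicity

Let $\mathcal F_t=\sigma(\varepsilon_s,s\le t)$. By (2), $\sigma_t$ is a fixed measurable function of $(\varepsilon_{t-1},\varepsilon_{t-2},\dots)$. Hence every fixed measurable function of $(\varepsilon_s,\sigma_s)_{s\le t}$ defines a stationary ergodic sequence. The $X_t$ are martingale differences, so the variables $1,X_{t-1},X_{t-2},\dots$ are orthogonal and nonzero in $L^2$.

The main proof uses two classical theorems.

(E) If $(Y_t)$ is stationary and ergodic in a separable Banach space and $E\|Y_0\|<\infty$, then $n^{-1}\sum_{t=1}^nY_t\to EY_0$ almost surely and in $L^1$ (Mourier's theorem; see Krengel (1985), Section 4.2).

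(C) If $(Y_t)$ is a stationary ergodic sequence of square-integrable martingale differences in $\mathbb R^k$, then $n^{-1/2}\sum_{t=1}^nY_t\xrightarrow{d}N(0,EY_0Y_0^T)$ (Billingsley (1968), Theorem 23.1, with the Cramér–Wold device).

### 2.2. Linearization

As in BS, $\Theta$ is the compact set of all $\theta=(d,c,a)^T$ satisfying

(B1) $0\le d\le d_u$ and $0\le c\le C(\sum_jj^{2d-2})^{-1/2}$, where $d_u<\frac12$ and $0<C<1$;

(B2) $a_d\le a\le a_u$, where $0<a_d<a_u<\infty$.

The data follow (1) with $a=a_0$ and $b_j=c_0j^{d_0-1}$, where $\theta_0=(d_0,c_0,a_0)^T$ is an interior point of $\Theta$. This, (A1), (B1) and (B2) are assumed throughout. The letter $K$ denotes constants that do not depend on $t$, $n$ or $\theta$. Put

$$\sigma_t(\theta)=a+c\sum_{j=1}^\infty j^{d-1}X_{t-j},\qquad \bar\sigma_t(\theta)=a+c\sum_{j=1}^{t-1}j^{d-1}X_{t-j}.$$

**Proposition 1.** *Fix $r\in(d_u,\frac12)$ and let $\mathcal H=\mathbb R\oplus\ell^2$. There are a smooth deterministic map $\gamma:(-r,r)\times\mathbb R^2\to\mathcal H$ and $\mathcal F_{t-1}$-measurable random elements $Z_t,\bar Z_t$ of $\mathcal H$ such that*

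$$\sigma_t(\theta)=\langle\gamma(\theta),Z_t\rangle\ \text{ a.s.},\qquad \bar\sigma_t(\theta)=\langle\gamma(\theta),\bar Z_t\rangle .$$

*Moreover, $(Z_t)$ is stationary and ergodic, $E|Z_t|^2<\infty$, and $E|Z_t-\bar Z_t|^2\to0$ as $t\to\infty$.*

**Proof.** Define

$$\gamma(\theta)=\Big(a,\big(c(d/r)^k\big)_{k\ge0}\Big),\qquad v_j=\Big(0,\Big(\frac{(r\ln j)^k}{j\,k!}\Big)_{k\ge0}\Big).$$

The map $\gamma$ is a convergent power series for $|d|<r$. The exponential series gives $\langle\gamma(\theta),v_j\rangle=cj^{d-1}$. It also gives $|v_j|\le j^{r-1}$, because the $\ell^2$ norm is at most the $\ell^1$ norm. Since $\sum_j|v_j|^2<\infty$, the orthogonal series

$$Z_t=(1,0)+\sum_{j\ge1}v_jX_{t-j}$$

converges in mean square. Let $\bar Z_t$ be the same expression with the sum restricted to $j<t$. Then $E|Z_t-\bar Z_t|^2=EX_0^2\sum_{j\ge t}|v_j|^2\to0$. $\square$

We work with the smooth version $\langle\gamma(\theta),Z_t\rangle$ of $\sigma_t(\theta)$. A separable version, as required by assumption (S) of BS, agrees with it almost surely at all rational points and hence everywhere.

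Write $h=\theta-\theta_0$ and $J(\theta)=\int_0^1\gamma'(\theta_0+sh)\,ds$, so that $\gamma(\theta)-\gamma(\theta_0)=J(\theta)h$. The function $J$ is bounded and Lipschitz on $\Theta$. With $T$ also denoting the adjoint, set

$$D_t(\theta)=J(\theta)^TZ_t,\qquad \bar D_t(\theta)=J(\theta)^T\bar Z_t,\qquad R_t=\sigma_t-\bar\sigma_t(\theta_0).$$

Suppressing the argument $\theta$, the errors in the fitted volatilities are

$$u_t:=\sigma_t(\theta)-\sigma_t=h^TD_t,\qquad \bar u_t:=\bar\sigma_t(\theta)-\sigma_t=h^T\bar D_t-R_t.\tag{3}$$

The gradient of $\sigma_t(\theta)$ at $\theta_0$ is $\dot\sigma_t=D_t(\theta_0)$.

## 3. Estimation

### 3.1. Estimation given the infinite past

Fix $\epsilon>0$. As a function of the volatility error $u$, the loss used by BS is

$$l_t(u)=\frac{X_t^2+\epsilon}{(\sigma_t+u)^2+\epsilon}+\ln\big((\sigma_t+u)^2+\epsilon\big).$$

Let $\theta_n$ be a measurable minimizer over $\Theta$ of $L_n(\theta)=n^{-1}\sum_{t=1}^nl_t(u_t)$. The slope of the loss at zero is

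$$\xi_t:=l_t'(0)=w_t(\varepsilon_t^2-1),\qquad w_t=-\frac{2\sigma_t^3}{(\sigma_t^2+\epsilon)^2},\tag{4}$$

where $w_t$ is bounded and $\mathcal F_{t-1}$-measurable. Define

$$H_\epsilon=E\Big[\frac{4\sigma_t^2}{(\sigma_t^2+\epsilon)^2}\dot\sigma_t\dot\sigma_t^T\Big],\qquad G_\epsilon=(E\varepsilon_0^4-1)\,E\Big[\frac{4\sigma_t^6}{(\sigma_t^2+\epsilon)^4}\dot\sigma_t\dot\sigma_t^T\Big].$$

By Lemma 2, $H_\epsilon$ is invertible.

**Theorem 1.**

(a) *$\theta_n\to\theta_0$ almost surely.*

(b) *If $E\varepsilon_0^4<\infty$, then $\sqrt n(\theta_n-\theta_0)\xrightarrow{d}N(0,H_\epsilon^{-1}G_\epsilon H_\epsilon^{-1})$.*

**Proof.** The exact case of Lemma 4 gives (a), together with

$$\theta_n-\theta_0=-H_\epsilon^{-1}S_n+o_p(|S_n|),\qquad S_n=\frac1n\sum_{t=1}^n\xi_t\dot\sigma_t .$$

By (4), the $\xi_t\dot\sigma_t$ are stationary ergodic martingale differences with covariance matrix $G_\epsilon$. Thus (b) follows from (C). $\square$

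### 3.2. Estimation given a finite sample

Let $0<\beta\le1$ and $m=\lfloor n^\beta\rfloor$. Write $\mathbb E_n[x_t]=m^{-1}\sum_{t=n-m+1}^nx_t$. The computable estimator $\theta_n^{(\beta)}$ is a measurable minimizer over $\Theta$ of

$$\bar L_n(\theta)=\mathbb E_n[l_t(\bar u_t)]=\mathbb E_n\Big[\frac{X_t^2+\epsilon}{\bar\sigma_t^2(\theta)+\epsilon}+\ln\big(\bar\sigma_t^2(\theta)+\epsilon\big)\Big].$$

The choice $\beta=1$ gives the full-sample estimator of Theorem 3 in BS.

**Theorem 2.**

(a) *For every $\beta\in(0,1]$, $\theta_n^{(\beta)}\to\theta_0$ in probability and in $L^1$.*

(b) *If $E\varepsilon_0^4<\infty$ and $\beta<1-2d_0$, then*

$$n^{\beta/2}(\theta_n^{(\beta)}-\theta_0)\xrightarrow{d}N(0,H_\epsilon^{-1}G_\epsilon H_\epsilon^{-1}).$$

(c) *If $E\varepsilon_0^4<\infty$ and $\beta\ge1-2d_0$, then $\theta_n^{(\beta)}-\theta_0=O_p(n^{d_0-1/2})$.*

**Proof.** Put

$$S_n=\mathbb E_n[\xi_t\bar D_t(\theta_0)],\qquad \rho_n^2=\mathbb E_n[ER_t^2],\qquad \tau_n=|S_n|+\rho_n .\tag{5}$$

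Lemma 4 states that $\tau_n\to0$ in probability and that $\hat h=\theta_n^{(\beta)}-\theta_0$ satisfies

$$\hat h=O_p(\tau_n),\qquad |\hat h+H_\epsilon^{-1}S_n|^2=o_p(\tau_n^2)+O_p(\tau_n\rho_n).\tag{6}$$

Since $\Theta$ is bounded, (a) follows.

By orthogonality, $ER_t^2=EX_0^2\sum_{j\ge t}b_j^2\le Kt^{2d_0-1}$. This bound decreases in $t$, so its average over the last $m$ indices is at most its average over $1,\dots,n$. Hence $\rho_n\le Kn^{d_0-1/2}$.

If $E\varepsilon_0^4<\infty$, orthogonality of martingale differences and Proposition 1 give

$$mE\big|S_n-\mathbb E_n[\xi_t\dot\sigma_t]\big|^2\le K\,\mathbb E_n\big[E|Z_t-\bar Z_t|^2\big]\to0.\tag{7}$$

By stationarity and (C), $\sqrt mS_n\xrightarrow{d}N(0,G_\epsilon)$. Thus $\tau_n=O_p(m^{-1/2}+n^{d_0-1/2})$, which proves (c). In case (b) we have $\rho_n=o(m^{-1/2})$, so (6) yields $\sqrt m\,\hat h=-H_\epsilon^{-1}\sqrt mS_n+o_p(1)$. $\square$

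**Remark 1.** For asymptotic normality, BS assume

$$(2^p-p-1)^{1/2}(E|\varepsilon_0|^p)^{1/p}\|b\|_2<1$$

with $p=5$. For consistency, they assume this with $p=3$, or a similar third-moment condition. The theorems above therefore contain theirs, and they also cover every value of $\|b\|_2$ allowed by (B1).

## 4. The border case

Let $\beta=1-2d_0$, so that $m\sim n^{1-2d_0}$. Theorem 4(c) of BS asserts, under the third-moment condition alone, that $E|\theta_n^{(\beta)}-\theta_0|$ is asymptotic to a constant times $n^{d_0-1/2}$. The following example shows that this is false. We write $e_3=(0,0,1)^T$ and use the identity $e_3^T\bar D_t=1$.

**Proposition 2.** *Let $\varepsilon_0$ be symmetric, and let $\varepsilon_0^2$ have density $\alpha y_0^\alpha y^{-1-\alpha}$ on $[y_0,\infty)$, where $\alpha=7/4$ and $y_0=3/7$. Then* (A1) *holds, and the condition of Remark 1 holds with $p=3$ for small $c_0$. However, $n^{1/2-d_0}(\theta_n^{(\beta)}-\theta_0)$ is not bounded in probability, and hence not in $L^1$.*

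**Proof.** The assumptions hold because $E\varepsilon_0^2=1$ and $E|\varepsilon_0|^3<\infty$. Suppose that $\hat h=O_p(m^{-1/2})$. Since $\rho_n=O(m^{-1/2})$, (6) gives

$$\tau_n^2\le O_p(m^{-1})+o_p(\tau_n^2)+O_p(\tau_nm^{-1/2}).$$

Thus $S_n=O_p(m^{-1/2})$. The third coordinate of $S_n$ is $\mathbb E_n[\xi_t]$, so by stationarity $T_m=m^{-1/\alpha}\sum_{t=1}^m\xi_t\to0$ in probability.

On the other hand, as $x\to0$,

$$\varphi(x):=Ee^{ix(\varepsilon_0^2-1)}=e^{\psi(x)+O(x^2)},\qquad \psi(x)=\alpha y_0^\alpha\int_0^\infty(e^{ixy}-1-ixy)y^{-1-\alpha}\,dy,$$

because the integral over $(0,y_0)$ is $O(x^2)$. Here $\psi(sx)=s^\alpha\psi(x)$ for $s>0$, and $\operatorname{Re}\psi(x)<0$ for $x\ne0$. The $w_t$ are bounded, and nonzero by Lemma 2. By (E),

$$\Pi_m:=\prod_{t=1}^m\varphi(m^{-1/\alpha}w_t)=\exp\Big(\frac1m\sum_{t=1}^m\psi(w_t)+O(m^{1-2/\alpha})\Big)\to e^{E\psi(w_0)}\neq1$$

almost surely, and $1/\Pi_m$ is uniformly bounded for large $m$. Successive conditioning gives $E[e^{iT_m}/\Pi_m]=1$. By bounded convergence, this contradicts $T_m\to0$. $\square$

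With a fourth moment, $n^{d_0-1/2}$ is the exact order of the error in distribution. The next result identifies the limit, which Remark 8 of BS left open.

**Proposition 3.** *If $E\varepsilon_0^4<\infty$ and $\beta=1-2d_0$, then, with $\nu=c_0^2EX_0^2/(1-2d_0)$,*

$$n^{1/2-d_0}(\theta_n^{(\beta)}-\theta_0)\xrightarrow{d}N\big(0,\;H_\epsilon^{-1}G_\epsilon H_\epsilon^{-1}+\nu e_3e_3^T\big).$$

**Proof.** We have $R_t=\sum_{i\ge0}b_{t+i}X_{-i}$, where the $b_j$ are positive and decreasing. Since $m=o(n)$, uniformly in $n-m<t\le n$,

$$E(R_t-R_n)^2\le EX_0^2\sum_{i\ge0}(b_{t+i}^2-b_{n+i}^2)\le Kmn^{2d_0-2}=o(1/m).$$

In the identity (9) of the Appendix, write $h^T\bar D_t-R_t=(h-R_ne_3)^T\bar D_t-(R_t-R_n)$. Expanding the square as is done there gives, for any random $h=O_p(m^{-1/2})$,

$$\bar L_n(\theta_0+h)=C_n+h^TS_n+\tfrac12(h-R_ne_3)^TH_\epsilon(h-R_ne_3)+o_p(1/m).$$

This applies to $\hat h$, by Theorem 2(c), and to the minimizer of the quadratic on the right. Comparing the two values yields $\hat h=R_ne_3-H_\epsilon^{-1}S_n+o_p(m^{-1/2})$. By (7), for $\lambda\in\mathbb R^3$,

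$$\sqrt m\,\lambda^T\hat h=\lambda_3\sqrt m\sum_{i=0}^{n^2}b_{n+i}X_{-i}-\sqrt m\,\mathbb E_n[\xi_t\lambda^TH_\epsilon^{-1}\dot\sigma_t]+o_p(1),$$

since the omitted terms with $i>n^2$ have total variance $O(n^{2d_0-1})$.

The two sums involve disjoint times, so together they form a row of a martingale difference array. Such row sums converge to $N(0,s^2)$ if Lindeberg's condition holds and the summed conditional variances tend in probability to the constant $s^2$ (Billingsley (1995), Theorem 35.12). Lindeberg's condition holds because each sum has stationary square-integrable terms, with weights that vanish uniformly and have a bounded sum of squares.

By (E), the conditional variance of the second sum tends to $\lambda^TH_\epsilon^{-1}G_\epsilon H_\epsilon^{-1}\lambda$. For the first sum, put $p_i=mb_{n+i}^2\mathbf 1_{\{i\le n^2\}}$. Its conditional variance is $\lambda_3^2$ times

$$\sum_{i\ge0}p_i\sigma_{-i}^2=\sum_{k\ge1}k(p_{k-1}-p_k)\cdot\frac1k\sum_{i=0}^{k-1}\sigma_{-i}^2 .$$

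The weights $k(p_{k-1}-p_k)$ are nonnegative, each tends to zero, and their total $\sum_ip_i$ tends to $c_0^2/(1-2d_0)$. By (E), the expression therefore tends to $\nu$ in $L^1$. $\square$

## 5. Final remarks

The criterion, the window of length $n^\beta$ and the identification argument in Lemma 2 are due to BS. The final step of Lemma 4 is the usual comparison of quadratic approximations (Pollard (1984), Section VII.1). Bounding the ratio of true to fitted variance is familiar from GARCH theory (Berkes *et al.* (2003)), and the bound used in Lemma 1 is a form of Peetre's inequality. Proposition 1 uses the standard representation of $e^{xy}$ as an inner product. The simplification comes from combining these last two devices.

At the border $\beta=1-2d_0$, Proposition 3 and Fatou's lemma bound the mean absolute error from below by a multiple of $n^{d_0-1/2}$. We do not claim a matching upper bound for the mean. By Proposition 2, such a bound requires stronger assumptions than those of Theorem 4(c) in BS.

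## Appendix

Let $W_t=1+\varepsilon_t^2$. This variable has mean 2 and is independent of $\mathcal F_{t-1}$. None of the lemmas assumes more than two moments.

**Lemma 1.** *For all real $u$,*

$$l_t(u)=l_t(0)+\xi_tu+q_t(u)u^2,\qquad\text{where}\quad \sup_u\big(|q_t(u)|+|q_t'(u)|\big)\le KW_t.\tag{8}$$

*Moreover, $E[q_t(0)\mid\mathcal F_{t-1}]=2\sigma_t^2/(\sigma_t^2+\epsilon)^2$.*

**Proof.** Write $l_t=y+g$, where $g(u)=\ln((\sigma_t+u)^2+\epsilon)$ and $y=(X_t^2+\epsilon)e^{-g}$. From $\sigma_t^2\le2(\sigma_t+u)^2+2u^2$ we get

$$y(u)\le W_t\,\frac{\sigma_t^2+\epsilon}{(\sigma_t+u)^2+\epsilon}\le2W_t(1+u^2/\epsilon).$$

The first three derivatives of $g$ are bounded by a constant depending only on $\epsilon$, and $y'=-g'y$. Hence $l_t(u)-l_t(0)$ and its first three derivatives are at most $KW_t(1+u^2)$ in absolute value.

Taylor's formula gives the identity in (8) with $q_t(u)=\int_0^1(1-s)l_t''(su)\,ds$. For $|u|\le1$, the bounds follow from this integral. For $|u|>1$, they follow from

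$$q_t(u)=\frac{l_t(u)-l_t(0)-\xi_tu}{u^2},\qquad q_t'(u)=\frac{l_t'(u)-\xi_t}{u^2}-\frac{2q_t(u)}u .$$

Finally, $l_t''=y(g')^2+(1-y)g''$ and $E[y(0)\mid\mathcal F_{t-1}]=1$. Thus $E[2q_t(0)\mid\mathcal F_{t-1}]=g'(0)^2$. $\square$

Define

$$B(\theta)=E[q_t(u_t)D_tD_t^T].$$

The integrand is continuous in $\theta$ and bounded by the integrable variable $KW_t|Z_t|^2$. So $B$ is continuous, and $B(\theta_0)=\frac12H_\epsilon$ by Lemma 1.

**Lemma 2.** *We have $\sigma_t\ne0$ almost surely, $H_\epsilon$ is positive definite, and there is $\kappa>0$ such that $h^TB(\theta)h\ge\kappa|h|^2$ for all $\theta=\theta_0+h\in\Theta$.*

**Proof.** The sum $\sigma_t(\theta)+\sigma_t$ equals $(c+c_0)\sigma_{t-1}\varepsilon_{t-1}$ plus an $\mathcal F_{t-2}$-measurable variable. Since $c+c_0>0$ and $\varepsilon_{t-1}$ has no atoms,

$$P\big(\sigma_t(\theta)+\sigma_t=0,\ \sigma_{t-1}\ne0\big)=0.$$

Take $\theta=\theta_0$ and iterate. Outside a null set, $\sigma_t=0$ then forces $X_s=0$ for all $s<t$, and hence $\sigma_t=a_0\neq0$. So $\sigma_t\ne0$ almost surely. The display now shows that $\sigma_t(\theta)\ne-\sigma_t$ almost surely, for each $\theta$.

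If $\lambda^TH_\epsilon\lambda=0$, it follows that

$$0=\lambda^T\dot\sigma_t=\lambda_3+\sum_{j\ge1}(\lambda_1c_0\ln j+\lambda_2)j^{d_0-1}X_{t-j}\quad\text{a.s.}$$

By orthogonality all coefficients vanish, so $\lambda=0$.

Next, $E\xi_tu_t=0$. Using (3) and (8), and conditioning on $\mathcal F_{t-1}$, we obtain

$$h^TB(\theta)h=E[l_t(u_t)-l_t(0)]=E[V-1-\ln V],\qquad V=\frac{\sigma_t^2+\epsilon}{\sigma_t^2(\theta)+\epsilon}.$$

This is positive unless $V=1$ almost surely. In that case $\sigma_t(\theta)=\sigma_t$ almost surely, and orthogonality gives $\theta=\theta_0$. The required bound now holds near $\theta_0$ because $B$ is continuous and $B(\theta_0)$ is positive definite. It holds on the rest of $\Theta$ by compactness. $\square$

The last two lemmas use the notation of Section 3.2. They also cover the *exact case* of Section 3.1, in which $m=n$ and $\bar Z_t$ is replaced by $Z_t$, so that $R_t=0$ and $\bar L_n=L_n$. Put

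$$M_n=\mathbb E_n[\xi_t\bar Z_t],\qquad B_n(\theta)=\mathbb E_n[q_t(\bar u_t)\bar D_t\bar D_t^T].$$

**Lemma 3.** *The quantity $\eta_n=|M_n|+\sup_{\theta\in\Theta}|B_n(\theta)-B(\theta)|$ tends to zero in probability. In the exact case, it does so almost surely.*

**Proof.** In the exact case, apply (E) in $\mathcal H$ and in the space of continuous matrix functions on $\Theta$. By stationarity, the same averages taken over the last $m$ indices converge in probability.

Let $\delta_t=|Z_t-\bar Z_t|$, so that $|u_t-\bar u_t|+|D_t-\bar D_t|\le K\delta_t$. By (4) and (8), replacing $Z_t$ by $\bar Z_t$ changes the $t$th summands, uniformly in $\theta$, by at most

$$KW_t\big\{\delta_t+\delta_t|Z_t|+\delta_t^2+\min(1,\delta_t)|Z_t|^2\big\}.$$

The expectation of this bound tends to zero as $t\to\infty$. Indeed, $W_t$ is independent of the expression in braces, $E\delta_t^2\to0$, and the identically distributed variables $|Z_t|^2$ are uniformly integrable. Since $m\to\infty$, the average of these expectations also tends to zero. $\square$

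**Lemma 4.** *Let $\theta_0+\hat h$ minimize $\bar L_n$ over $\Theta$, and define $S_n,\rho_n,\tau_n$ by (5). Then $\tau_n\to0$ in probability, and*

$$\hat h=O_p(\tau_n),\qquad |\hat h+H_\epsilon^{-1}S_n|^2=o_p(\tau_n^2)+O_p(\tau_n\rho_n).$$

*In the exact case, $\hat h\to0$ almost surely.*

Here $O_p(\tau_n)$ means $\tau_nO_p(1)$, and similarly for the other terms.

**Proof.** We have $|S_n|=|J(\theta_0)^TM_n|\le K\eta_n$, and $\rho_n\to0$ by Proposition 1. Hence $\tau_n\to0$ in probability.

Inserting (3) into (8) gives the identity

$$\bar L_n(\theta)=C_n+h^TJ(\theta)^TM_n+\mathbb E_n\big[q_t(\bar u_t)(h^T\bar D_t-R_t)^2\big],\tag{9}$$

where $C_n=\mathbb E_n[l_t(0)-\xi_tR_t]$ does not depend on $\theta$. Expand the square. The terms containing $R_t$ are bounded by

$$K|h|\,\mathbb E_n\big[W_t|\bar Z_t||R_t|\big]+K\,\mathbb E_n[W_tR_t^2].$$

By independence and the Cauchy–Schwarz inequality, these two averages have expectations at most $K\rho_n$ and $2\rho_n^2$. Since $J$ is Lipschitz, we obtain, on all of $\Theta$,

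$$\big|\bar L_n(\theta)-C_n-h^TS_n-h^TB(\theta)h\big|\le K\eta_n|h|^2+O_p(\rho_n)|h|+O_p(\rho_n^2).\tag{10}$$

The $O_p$ terms do not depend on $\theta$, and they vanish in the exact case.

Now $\bar L_n(\theta_0+\hat h)\le\bar L_n(\theta_0)$, so (10) and Lemma 2 give

$$(\kappa-K\eta_n)|\hat h|^2\le\big(|S_n|+O_p(\rho_n)\big)|\hat h|+O_p(\rho_n^2).$$

By Lemma 3, $\hat h=O_p(\tau_n)$. In the exact case, the same inequality shows that almost surely $|\hat h|\le K\eta_n$ for all large $n$, so $\hat h\to0$.

Finally, let $h^*=-H_\epsilon^{-1}S_n$. Since $\theta_0$ is interior, $\theta_0+h^*\in\Theta$ with probability tending to one. Both $\hat h$ and $h^*$ are $O_p(\tau_n)$, and $B(\theta)\to\frac12H_\epsilon$ as $\theta\to\theta_0$. For $h\in\{\hat h,h^*\}$, completing the square in (10) therefore gives

$$\bar L_n(\theta_0+h)=C_n'+\tfrac12(h-h^*)^TH_\epsilon(h-h^*)+o_p(\tau_n^2)+O_p(\tau_n\rho_n),$$

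with the same $C_n'$ in both cases. The value at $\hat h$ does not exceed the value at $h^*$, and $H_\epsilon$ is positive definite. Hence $|\hat h-h^*|^2=o_p(\tau_n^2)+O_p(\tau_n\rho_n)$. $\square$
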